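# Targeted Influence Maximization for All Keyword Queries from One Compact Index

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An advertising platform answers many influence maximization queries over one social network, each aimed at its own audience. Li, Zhang and Tan modelled these as Keyword-Based Targeted Influence Maximization (KB-TIM) queries and answered them from precomputed reverse reachable sets. Their $(1-1/e-\varepsilon)$ guarantee covers a query fixed before the index is sampled. For $n$ users, $d$ keywords and budgets up to $K$, their index can have $\Omega(dnK/\varepsilon^2)$ entries.

In this paper we improve both the guarantee and the size. Under the independent cascade model, we build an index of $\tilde O(dn/\varepsilon^2)$ words. With high probability it gives ratio $1-1/e-\varepsilon$ for all keyword combinations, all nonnegative keyword weights and all budgets simultaneously. A second index, of $\tilde O(n^2/(k\varepsilon^4))$ words, serves every weighting of the users for budgets of at least $k$.

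We also prove lower bounds. Let $m$ be the number of edges, and suppose that $d$, $m/n$ and $n/k$ exceed a large constant times $\log n$. Then, for fixed $\varepsilon\le0.03$, the optimal index size for budget $k$ is $\tilde\Theta(\min\{m,dn,n^2/k\})$ bits, not counting the user profiles.

## 1. INTRODUCTION

Advertisers use social networks to reach the customers who care about their products. *Influence Maximization (IM)* asks for $k$ seed users whose word of mouth reaches the most people in expectation. Kempe et al. [12] gave a greedy $(1-1/e-\varepsilon)$-approximation. Sampling of reverse reachable (RR) sets [3, 19] reduced its running time to $\tilde O(k(m+n)/\varepsilon^2)$. Recently, Seddighin [17] and Zhang [20] removed the factor $k$, the latter with time $\tilde O((m+n)/\varepsilon^3)$. These algorithms go back to the graph for every query.

To avoid that cost, Li, Zhang and Tan [13] sample RR sets for each keyword offline and merge them when a KB-TIM query arrives. Their result has two limitations. First, the index can grow linearly with the largest budget. Second, the guarantee is for one fixed query, whereas a deployed index faces exponentially many possible queries, some chosen after earlier answers have been seen. We show that their index can, with high probability, have ratio $O(\varepsilon^{-2}\log n/n)$ on some query.

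Known summaries of coverage functions address one limitation or the other. The sketch of Bateni et al. [2] has $\tilde O(n/\varepsilon^3)$ entries for any budget, but its guarantee is for one objective. Multiplicative sparsifiers [16, 1] stay correct under arbitrary nonnegative sums. However, estimating the coverage of every $k$-set needs $\Omega(nk)$ bits in general, even with constant additive error [14, 5].

We obtain both properties by allowing a different kind of error. Our *residual sketch* may misjudge a seed set by $\varepsilon$ times the sum of two terms: the value of the set, and about $k$ times the average gain from adding one more user. This bound is linear in the objective, so it survives every merge of keywords. It is also enough for the greedy algorithm, whose analysis already controls marginal gains. Our contributions, all under the independent cascade model, are as follows:

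1. We propose a keyword index of $\tilde O(dn/\varepsilon^2)$ words, built in $\tilde O(d(m+n)/\varepsilon^2)$ expected time. With probability $1-\delta$, it has ratio $1-1/e-\varepsilon$ on all queries at once. A query with $q$ keywords takes $\tilde O(qn/\varepsilon^2)$ time deterministically. It takes $\tilde O(q+n/\varepsilon^2)$ expected time if it may use fresh random bits and fail with probability $\delta$ (Theorem 3).
2. We propose a user index of $\tilde O(n^2/(k\varepsilon^4))$ words. It has the same simultaneous guarantee for all audiences and all budgets of at least $k$ (Theorem 4).
3. For fixed $\varepsilon\le0.03$ and $\min\{d,m/n,n/k\}\ge C\ln n$, we show that the smallest of these two indices and the graph itself is optimal up to logarithmic factors (Corollary 1). Here $C$ is an absolute constant.
4. With unlimited query time, the keyword index achieves ratio $1-\varepsilon$ in $\tilde O(dn/\varepsilon^2)$ space. We show that this is optimal up to logarithmic factors for small $\varepsilon$, even $k$ and $C\ln n\le d\le\varepsilon^2n/k$, when the number of edges is unrestricted (Theorem 6).

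Section 2 reviews the background and Section 3 defines the problem. Sections 4 and 5 present the two indices, and Section 6 proves the lower bounds. Section 7 discusses related work and Section 8 concludes.

## 2. PRELIMINARY

### 2.1 Influence Maximization

Let $G=(V,E)$ be a directed graph with $n\ge2$ users and $m$ edges. In the independent cascade (IC) model, each edge is *live* independently with its own given probability. A seed set $S$ activates the users that it reaches along live edges, including itself. We write $p(S\mapsto v)$ for the probability that $S$ activates $v$.

Running times assume unit-cost arithmetic and random numbers. The notations $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $n$, $d$, $1/\varepsilon$ and $1/\delta$. Throughout, $0<\varepsilon,\delta\le1/2$.

### 2.2 Reverse Reachable Sets

An *RR set* $R$ with root $v$ consists of the users that reach $v$ along live edges. We generate it by reverse breadth-first search and list it in order of discovery. For every $S$, we have $\Pr[R\cap S\ne\emptyset]=p(S\mapsto v)$ [3].

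For user weights $a:V\to\mathbb R_{\ge0}$, put
$$f(S)=\sum_v a(v)\,p(S\mapsto v),\qquad \phi=\sum_v a(v),\qquad OPT=\max_{|S|\le k}f(S).$$
If the root is drawn with probability $a(v)/\phi$, then $f(S)=\phi\Pr[R\cap S\neq\emptyset]$. The theorem that we improve is the following.

**THEOREM 1** ([13, Theorem 2]). *Fix $a$ and $k$, and draw*
$$\theta\ge(8+2\varepsilon)\,\phi\,\frac{\ln n+\ln\binom nk+\ln2}{OPT\cdot\varepsilon^2}$$
*such RR sets. With probability at least $1-1/n$, greedy maximum coverage on them is $(1-1/e-\varepsilon)$-approximate.*

### 2.3 Concentration Bounds

Let $X$ be a sum of independent variables in $[0,1]$. The Chernoff bounds give $\Pr[X\ge2x]\le e^{-x/3}$ if $\mathbb EX\le x$, and $\Pr[X\le x/2]\le e^{-x/8}$ if $\mathbb EX\ge x$.

By Hoeffding's inequality, a sum of $N$ independent uniform signs is at least $x>0$ with probability at most $e^{-x^2/(2N)}$.

Finally, take $N$ i.i.d. variables that have variance at most $\nu$ and lie in an interval of length $h$. By Bernstein's inequality, their average deviates from its mean by at least $x$ with probability at most $2\exp(-Nx^2/(2\nu+2hx/3))$.

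## 3. TARGETED INFLUENCE MAXIMIZATION FOR ALL QUERIES

### 3.1 Problem Definition

Let $T$ be a set of $d$ keywords. The *profiles* give each user $v$ a relevance $a_w(v)\ge0$ to each keyword $w$. In [13] this is the tf-idf score. We assume $\phi_w=\sum_va_w(v)>0$, and we write $f_w(S)=\sum_va_w(v)p(S\mapsto v)$.

**DEFINITION 1.** *A query $Q=(\alpha,k)$ consists of a nonzero vector $\alpha\in\mathbb R_{\ge0}^T$ and a budget $1\le k\le n$. Its objective is $f_Q=\sum_w\alpha_wf_w$. An answer $S$ has ratio $\rho$ if $|S|\le k$ and $f_Q(S)\ge\rho\max_{|O|\le k}f_Q(O)$.*

A query is presented as the list of its $q$ nonzero weights. The queries of [13] are those with $\alpha\in\{0,1\}^T$. We want a single event of probability $1-\delta$ on which every query is answered well. On that event, it does not matter how the queries are chosen.

**Table 1: Frequent notations**

| Notation | Meaning |
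|---|---|
| $n,m,d$ | numbers of users, edges and keywords |
| $q,k,K$ | number of query keywords, budget, largest budget |
| $\kappa$ | the *scale* of $k$: the power of two with $k\le\kappa<2k$ |
| $h,\eta$ | $h=\lceil200/\varepsilon\rceil$ and $\eta=5/h\le\varepsilon/40$ |
| $\mu(R),\ell(R)$ | load and capped load of a set $R$ |
| $F(S),\Psi(S)$ | value and residual of a sketch at $S$ |

### 3.2 Limitations of the RR Index

For each keyword, the RR index of [13] stores as many RR sets as Theorem 1 requires for that keyword with budget $K$. On a directed cycle with all probabilities one, every RR set equals $V$. For $K\le n/2$, the index then has $\Omega(dnK/\varepsilon^2)$ entries. Moreover, its guarantee does not extend to all queries.

**THEOREM 2.** *Let $1\le\theta\le d/24$. There is an instance with $n=d+2$ users and the following property. If $\theta$ independent RR sets are stored per keyword, then with probability at least $1-e^{-\theta/2}$ there is a query with $\theta+1$ keywords, unit weights and $k=1$ on which greedy coverage of those keywords' sets has ratio at most $24\theta/d$.*

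PROOF. Put $\rho=24\theta/d$. Each keyword $w$ has a single user $v_w$, of relevance one. Two more users $z$ and $u$ have edges to every $v_w$, with probabilities $1/(2\theta)$ and $\rho/(2\theta)$ respectively.

Call $w$ *misleading* if none of its RR sets contains $z$ and at least one contains $u$. These events are independent, and each has probability at least $\frac12(1-e^{-\rho/2})\ge\rho/6$. The expected number of misleading keywords is thus at least $4\theta$. With probability at least $1-e^{-\theta/2}$, there are more than $\theta$ of them.

Query $\theta+1$ misleading keywords. User $u$ covers at least $\theta+1$ sets, each $v_w$ covers at most $\theta$, and $z$ covers none. Greedy returns $u$, and $f_Q(\{u\})=\rho f_Q(\{z\})$. □

On this instance with $K=1$, the RR index uses $\theta=\Theta(\varepsilon^{-2}\log n)$, whatever the edge probabilities are. Its ratio on the bad query is therefore $O(\varepsilon^{-2}\log n/n)$. This is consistent with Theorem 1, because the bad query depends on the samples.

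## 4. KEYWORD INDEX FOR KB-TIM QUERY PROCESSING

We first define residual sketches and show how to sample them. We then build the index and process queries on it.

### 4.1 Residual Sketches

Fix a scale $\kappa<2n$. Define the probability distribution
$$\pi(u)=\frac1{2n}+\frac{1+\mathrm{indeg}(u)}{2(m+n)}.$$
The *load* of a set $R$ is $\mu(R)=\kappa\sum_{u\in R}\pi(u)$, and its *capped load* is $\ell(R)=\min\{\mu(R),h\}$. The load bounds both storage and search cost:
$$|R|\le\frac{2n}\kappa\mu(R),\qquad\sum_{u\in R}(1+\mathrm{indeg}(u))\le\frac{2(m+n)}\kappa\mu(R).\tag1$$

**DEFINITION 2.** *A sketch consists of a constant $c$ and a list of nonempty sets $P$ with weights $y_P\ge0$. Its size is $\sum_P|P|$. Its value and residual at $S$ are*
$$F(S)=c+\sum_{P\cap S\ne\emptyset}y_P,\qquad\Psi(S)=\sum_{P\cap S=\emptyset}y_P\,\ell(P).$$
*It is a $(\beta,\Delta)$-sketch of $f$ if $c\ge0$ and, for all $|S|\le2\kappa$,*
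$$|F(S)-f(S)|\le\beta\,(F(S)+\Psi(S))+\Delta.\tag2$$

Write $g(S)=\max_u(F(S\cup\{u\})-F(S))$. Since $\ell\le\mu$,
$$\Psi(S)\le\kappa\sum_u\pi(u)\big(F(S\cup\{u\})-F(S)\big)\le\kappa\,g(S).\tag3$$

Sketches of one scale are merged by scaling their constants and weights, adding the constants, and concatenating the lists. Both $F$ and $\Psi$ are linear under this operation. By the triangle inequality, **any nonnegative combination of $(\beta,0)$-sketches is a $(\beta,0)$-sketch of the same combination of their objectives.**

### 4.2 Residual Sampling

Let $\mathcal D$ be a distribution over ordered nonempty sets $R\subseteq V$, and put $p(S)=\Pr[R\cap S\ne\emptyset]$. The *capped prefix* $P$ of $R$ is its shortest prefix of load at least $h$, or $R$ itself if there is none. Thus $\ell(P)=\ell(R)$. Applying (1) to $P$, without its last user when $\mu(P)\ge h$, gives
$$|P|\le4n\,\ell(R)/\kappa.\tag4$$

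Algorithm 1 keeps every light set. It keeps a heavy set with probability inversely proportional to its capped load.

**Algorithm 1: BuildSketch$(\mathcal D,\kappa,\Lambda)$**, for $\Lambda\ge1$

1. Set $L=70h^2\Lambda$.
2. *Pilot.* Draw sets from $\mathcal D$ until their scores $\min\{1,\mu(R)\}$ sum to at least $L$. Let $N$ be the number drawn, and discard the sets.
3. For $i=1,\dots,N$, draw a fresh $R_i$ and an independent uniform $\xi_i\in(0,1]$. Put $\ell_i=\ell(R_i)$ and $\omega_i=\max\{1,\ell_i\}$. If $\xi_i\le1/\omega_i$, store the capped prefix $P_i$, its capped load, and the weight $\frac{\omega_i}N\left(1-\frac{\ell_i}{2h}\right)$.
4. Set $c$ to one minus the total stored weight.

**EXAMPLE 1.** *Take $h=10$ for illustration. A set of load $0.3$ is always stored. A set of load $4$ is stored with probability $1/4$ and weight $3.2/N$. A set of load $50$ is cut where its load first reaches $10$, and is stored with probability $1/10$ and weight $5/N$.*

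Let $b=\mathbb E\min\{1,\mu(R)\}$, so that $\kappa/(2n)\le b\le1$. Call the pilot *regular* if $L/2\le Nb\le3L$. Let $I_i$ indicate that $P_i$ is stored.

**LEMMA 1.**

*(i) The pilot is regular with probability at least $1-2e^{-\Lambda}$, and $\mathbb EN\le(L+1)/b$.*

*(ii) The expected size is $O(nL/\kappa)$. Given a regular pilot, the size is at most $24nL/\kappa$ with probability at least $1-e^{-\Lambda}$.*

*(iii) If $\mathcal D$ generates RR sets and a root can be drawn in constant time, the expected running time is $O((m+n)L\log h/\kappa)$.*

PROOF. (i) If $Nb<L/2$, the first $\lfloor L/(2b)\rfloor$ scores sum to at least $L$, while their expected sum is at most $L/2$. If $Nb>3L$, the first $\lfloor3L/b\rfloor$ scores sum to less than $L$, while their expected sum is at least $2L$. These events have probabilities at most $e^{-L/6}$ and $e^{-L/4}$. The final sum is at most $L+1$, so Wald's identity gives $b\,\mathbb EN\le L+1$.

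(ii) We have $I_i\ell_i\in[0,h]$ and $\mathbb E[I_i\ell_i]=b$. By (4), the size is at most $(4n/\kappa)\sum_iI_i\ell_i$. Together with (i), this gives the expectation. Given a regular pilot, the sum exceeds $6L$ with probability at most $e^{-L/h}\le e^{-\Lambda}$.

(iii) Suppose a search stops as soon as the discovered load reaches, or exceeds, a threshold $\tau\ge1$. It scans in-edges only within a prefix of load at most $\tau$. By (1), it costs $O((m+n)\min\{\mu(R),\tau\}/\kappa)$.

The pilot uses $\tau=1$ and costs $O((m+n)L/\kappa)$ in total. In step 3 we draw $\xi_i$ first, and stop when the load reaches $h$ or exceeds $1/\xi_i$. This determines $I_i$, and it determines $P_i$ when $I_i=1$. Finally,
$$\mathbb E_\xi\min\{\ell,1/\xi\}\le(1+\ln h)\min\{1,\ell\}.$$
So each iteration has expected cost $O((m+n)b\log h/\kappa)$, and (i) completes the proof. □

The next lemma explains why heavy sets can be thinned. The estimate counts the sets that $S$ *misses*. Thinning a heavy set therefore adds variance only when that set is missed, and the set then contributes at least as much to the true residual.

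**LEMMA 2.** *Fix $S$ and condition on a regular pilot. With probability at least $1-4e^{-\Lambda}$, all of the following hold:*
$$F(S)\ge0,\tag5$$
$$|F(S)-p(S)|\le\eta\,(F(S)+\Psi(S)),\tag6$$
$$p(S)+\mathbb E\big[\ell(R)\mathbf 1\{R\cap S=\emptyset\}\big]\le4\,(F(S)+\Psi(S)).\tag7$$

PROOF. Let $U_i$ indicate that $P_i\cap S=\emptyset$, whether or not $P_i$ is stored. Put
$$p'=1-\mathbb EU_i,\qquad\psi=\mathbb E[\ell_iU_i],\qquad\nu=p'+\psi.$$
Since $\min\{1,\ell_i\}\le1-U_i+\ell_iU_i$, we have $b\le\nu$.

If $S$ meets $R_i$ but misses $P_i$, then $\ell_i=h$. This has two consequences. First, $0\le p(S)-p'\le\psi/h$. Second, the left side of (7) is at most $\nu$.

Define $Y_i=1-\omega_iI_iU_i$ and $J_i=\omega_i\ell_iI_iU_i$. Their means are $p'$ and $\psi$, and
$$\mathbb EY_i^2=p'+\mathbb E[(\omega_i-1)U_i]\le\nu,\qquad\mathbb E(J_i/h)^2=\mathbb E[\omega_i\ell_i^2U_i]/h^2\le\nu.$$
Both $Y_i$ and $J_i/h$ lie in intervals of length $h$. Apply Bernstein's inequality to each, with $x=\nu/(4h)$. The exponent is at least $N\nu/(35h^2)\ge L/(70h^2)=\Lambda$. So, with probability at least $1-4e^{-\Lambda}$, the averages satisfy
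$$|\bar Y-p'|\le\frac\nu{4h},\qquad|\bar J-\psi|\le\frac\nu4.$$
Assume this from now on. By steps 3 and 4, and because $\ell_i\le h$,
$$F(S)=\bar Y+\frac{\bar J}{2h},\qquad\Psi(S)\ge\frac{\bar J}2.$$

For (5), we have $F(S)\ge p'+\frac{\psi}{2h}-\frac{3\nu}{8h}\ge0$.

For (7), we have $\nu\le\bar Y+\bar J+\nu/2$. Hence
$$\nu\le2F(S)+4\Psi(S)\le4(F(S)+\Psi(S)).$$

For (6), we have $-\frac\nu{4h}\le F(S)-p'\le\frac{7\nu}{8h}$. Hence
$$|F(S)-p(S)|\le\frac{5\nu}{4h}\le\frac5h\,(F(S)+\Psi(S)).\qquad\square$$

### 4.3 Index Construction

Let $\mathcal D_w$ generate RR sets whose root is $v$ with probability $a_w(v)/\phi_w$. An alias table, built in $O(n)$ time, draws each root in constant time.

**Algorithm 2: BuildKeywordIndex$(K)$**

1. For every keyword $w$ and every power of two $\kappa<2K$, compute
$$F_{w,\kappa}=\text{BuildSketch}\Big(\mathcal D_w,\ \kappa,\ \ln\frac{7dn(n+1)^{2\kappa}}\delta\Big).$$
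2. Store each sketch with $\phi_w$, its total weight, and an alias table for drawing its sets in proportion to their weights.

**LEMMA 3.** *Let $K\le n$ and $\lambda=\ln(dn/\delta)$. With probability at least $1-\delta$, every $\phi_wF_{w,\kappa}$ is an $(\eta,0)$-sketch of $f_w$ and has size $O(n\lambda/\varepsilon^2)$.*

PROOF. At most $(n+1)^{2\kappa}$ sets have size at most $2\kappa$. Inequality (5) at $S=\emptyset$ says that $c\ge0$. By Lemmas 1 and 2, one sketch fails with probability at most $(3+4(n+1)^{2\kappa})e^{-\Lambda}\le\delta/(dn)$. There are at most $dn$ sketches, and $L/\kappa=O(\lambda/\varepsilon^2)$ for each. □

This union bound does not range over queries. Linearity covers all of them.

### 4.4 KB-TIM Query Processing

**Algorithm 3: QueryKeywordIndex$(\alpha,k)$**

1. Let $\kappa$ be the scale of $k$, and merge $F_Q=\sum_w\alpha_w\phi_wF_{w,\kappa}$.
2. Starting from $\emptyset$, add a user of maximum marginal gain in $F_Q$, $k$ times.

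With inverted lists and a heap, greedy takes $O(n)$ time plus $O(\log n)$ time per stored entry. We adapt the analysis of [15] to the error in (2). The additive error and the shorter run in the next lemma are needed in Section 5.

**LEMMA 4.** *Let $f$ be nonnegative and monotone, with optimum $OPT$ under budget $k$. Let $F$ be a $(\beta,\Delta)$-sketch of $f$ at the scale of $k$, where $\beta\le1/8$. If $k/2\le k'\le k$, then $k'$ greedy steps on $F$ give a set $S$ with*
$$f(S)\ge(1-e^{-k'/k}-8\beta)\,OPT-2\Delta.$$

PROOF. We may assume $\Delta\le OPT$. Let $O$ be optimal, let $S_i$ be the set after $i$ steps, and put $g_i=g(S_i)$.

Submodularity gives $F(O\cup S_i)\le F(S_i)+kg_i$. By (3), $\Psi(O\cup S_i)\le\Psi(S_i)\le2kg_i$. Applying (2) to $O\cup S_i$ yields
$$OPT\le f(O\cup S_i)\le(1+3\beta)(F(S_i)+kg_i)+\Delta.$$
Put $A=(OPT-\Delta)/(1+3\beta)$. Then $A-F(S_{i+1})\le(1-1/k)(A-F(S_i))$. Since $F(\emptyset)\ge0$, we get $F(S)\ge(1-e^{-k'/k})A$.

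The gains do not increase, so $g(S)\le F(S)/k'$. By (3), $\Psi(S)\le4F(S)$. Now (2) gives $f(S)\ge(1-5\beta)F(S)-\Delta$. The claim follows from $(1-5\beta)/(1+3\beta)\ge1-8\beta$. □

The sketch also retains enough information for nearly optimal answers.

**LEMMA 5.** *Let $f$ be as in Lemma 4, and let $F$ be an $(\eta,0)$-sketch of it at the scale of $k$. If $S^*$ maximizes $F$ under budget $k$, then $f(S^*)\ge(1-O(\eta\log(1/\eta)))\,OPT$.*

PROOF. Put $\Gamma=F(S^*)$. Let $|S|\ge k$. A random $k$-subset of $S$ meets any set that $S$ meets with probability at least $k/|S|$. As $c\ge0$, it follows that
$$F(S)\le(1+j/k)\Gamma\quad\text{whenever }|S|\le k+j.\tag8$$
In particular $g(S^*)\le\Gamma/k$. By (2) and (3), $f(S^*)\ge(1-3\eta)\Gamma$.

It remains to bound $\Gamma$ from below. Let $S_0$ be optimal for $f$, and let $S_j$ result from $j$ further greedy steps on $F$. Put $A=OPT/(1+\eta)$ and $x=2\eta k$. For $j\le k$, (2) and (3) give $A\le F(S_j)+x\,g(S_j)$.

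If $x\le1$, then (8) gives $A\le(1-x)F(S_0)+xF(S_1)\le(1+2\eta)\Gamma$.

If $x>1$, then $A-F(S_{j+1})\le(1-1/x)(A-F(S_j))$. Take $j=\lceil x\ln(1/\eta)\rceil$. Since $\eta\le1/80$, we have $j\le2\eta k\ln(e/\eta)\le k$. Hence
$$(1-\eta)A\le F(S_j)\le(1+2\eta\ln(e/\eta))\Gamma.\qquad\square$$

We can now prove our main result.

**THEOREM 3.** *Consider an IC network with $d$ keywords. Let $K\le n$ and $\lambda=\ln(dn/\delta)$. Algorithm 2 takes expected time $O(d(m+n)\varepsilon^{-2}\lambda\log(1/\varepsilon)\log2K)$. With probability at least $1-\delta$, the index has $O(dn\varepsilon^{-2}\lambda\log2K)$ words and the following hold simultaneously for all queries with $k\le K$.*

*(a) Algorithm 3, which is deterministic, has ratio $1-1/e-\varepsilon$ and takes time $O(qn\varepsilon^{-2}\lambda\log n)$.*

*(b) A randomized procedure takes expected time $O(q+n\varepsilon^{-2}\log(n/\delta)\log n)$. It has ratio $1-1/e-\varepsilon$ with probability at least $1-\delta$ over its own fresh random bits.*

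*(c) Exhaustive maximization of $F_Q$ has ratio $1-O(\varepsilon\log(1/\varepsilon))$.*

PROOF. The construction time follows from Lemma 1(iii). Assume the event of Lemma 3, which gives the size bound. By linearity, $F_Q$ is an $(\eta,0)$-sketch of $f_Q$ for every $Q$. Lemma 4 gives (a), and Lemma 5 gives (c).

For (b), we sketch $F_Q$ without reading all of it. Let $c$ be its constant and $W$ its total weight. We have $W>0$, since a keyword sketch with no stored set would violate (6) at $\emptyset$. Let $\mathcal D$ draw a stored set $P$ of $F_Q$ with probability $y_P/W$. After $O(q)$ work on an alias table over the keywords, we can draw a set and read its capped load in constant time.

Run Algorithm 1 on $\mathcal D$ with $\Lambda=\ln(7(n+1)^{2\kappa}/\delta)$, obtaining $F'$ and $\Psi'$. Then run greedy on $F''=c+WF'$, whose residual is $\Psi''=W\Psi'$. By Lemma 1 and $b\ge\kappa/(2n)$, the expected number of draws and the expected size are both $O(nL/\kappa)$. This gives the time bound.

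With probability at least $1-\delta$, inequalities (5)–(7) hold for $F'$ at all $|S|\le2\kappa$. Then $F''(\emptyset)\ge0$, and at all such sets
$$|F''-F_Q|\le\eta(F''+\Psi''),\qquad F_Q+\Psi_Q\le4(F''+\Psi'').$$
Hence $F''$ is a $(5\eta,0)$-sketch of $f_Q$. Lemma 4 gives ratio $1-1/e-40\eta\ge1-1/e-\varepsilon$. □

## 5. USER INDEX FOR ARBITRARY AUDIENCES

When there are many keywords, it can be cheaper to keep one sketch per user. Treating each user as a keyword would cost $\tilde O(n^2/\varepsilon^2)$ words. For fixed $\varepsilon$, we save a factor $k$ by allowing each seed set to be misjudged by a few users' sketches. Seeding the heaviest users directly makes those few errors harmless.

### 5.1 Index Construction

Let $\mathcal D_v$ generate RR sets with root $v$, and let $k_0$ be the smallest supported budget. Put $A=14n(n+1)^2/\delta$ and $\Lambda=3\eta^{-2}\ln A$. For every user $v$ and every power of two $\kappa$ with $k_0\le\kappa<2n$, independently compute
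$$F_{v,\kappa}=\text{BuildSketch}(\mathcal D_v,\kappa,\Lambda).$$
At a given scale, call $v$ *bad for $S$* if its sketch violates (6) at $S$.

**LEMMA 6.** *With probability at least $1-\delta$, the following hold at every scale. Each sketch has $c\ge0$ and size at most $24nL/\kappa$. For each $|S|\le2\kappa$, at most $\eta^2\kappa/2$ users are bad for $S$.*

PROOF. There are at most $n^2$ sketches. By Lemmas 1 and 2, the probability that any has an irregular pilot, excessive size or $c<0$ is at most $7n^2e^{-\Lambda}\le\delta/2$.

Condition on any regular outcomes of all the pilots. For fixed $\kappa$ and $S$, users are bad independently, each with probability at most $4e^{-\Lambda}$. Let $r=\lfloor\eta^2\kappa/2\rfloor+1$. The probability of at least $r$ bad users is at most
$$(4ne^{-\Lambda})^r\le A^{-2r/\eta^2}\le A^{-\kappa}.$$
A union bound over $(n+1)^{2\kappa}$ sets and at most $n$ scales gives at most $\delta/14$. □

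### 5.2 Query Processing

**Algorithm 4: QueryUserIndex$(a,k)$**

1. Let $Z$ be the $\lfloor\eta k\rfloor$ users of largest weight $a(v)$.
2. Let $\kappa$ be the scale of $k$, and merge $F=\sum_{v\notin Z}a(v)F_{v,\kappa}$.
3. Obtain $S$ by $k-|Z|$ greedy steps on $F$, and return $Z\cup S$.

**THEOREM 4.** *For an IC network and $1\le k_0\le n$, the following holds with probability at least $1-\delta$. The user index has $O(n^2\varepsilon^{-4}\log(n/\delta)/k_0)$ words, and Algorithm 4 has ratio $1-1/e-\varepsilon$ for all $a\in\mathbb R_{\ge0}^V$ and all $k_0\le k\le n$ simultaneously.*

PROOF. Assume the event of Lemma 6. The size bound follows by summing $24n^2L/\kappa$ over the scales.

Seeds activate themselves, so $OPT$ is at least the sum of the $|Z|+1\le k$ largest weights. Every user outside $Z$ therefore has weight at most $OPT/(\eta k)$.

Let $f'$ count only the users outside $Z$, and let $OPT'$ be its optimum under budget $k$. Each $F_{v,\kappa}$ takes values in $[0,1]$, so a bad user's sketch errs by at most one. At any set of size at most $2\kappa$, at most $\eta^2k$ users are bad. Thus $F$ is an $(\eta,\eta\,OPT)$-sketch of $f'$.

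Since $k-|Z|\ge(1-\eta)k$ and $e^{-(1-\eta)}\le1/e+\eta$, Lemma 4 gives
$$f(Z\cup S)\ge\sum_{v\in Z}a(v)+(1-1/e-9\eta)OPT'-2\eta\,OPT.$$
As $OPT\le\sum_{v\in Z}a(v)+OPT'$, the ratio is at least $1-1/e-11\eta\ge1-1/e-\varepsilon$. □

A keyword query is the case $a=\sum_w\alpha_wa_w$. The user index does not depend on the profiles, so it remains valid when they change.

## 6. SPACE LOWER BOUNDS

We allow an arbitrary index, namely a string of $s$ bits computed from the instance. The query procedure sees this string, the query and all profiles, but not the graph. It has unlimited time and may share random bits with the construction.

We say that the index *achieves ratio $\rho$ at budget $k$* if each fixed query with that budget and $\alpha\in\{0,1\}^T$ is answered with ratio $\rho$ with probability at least $2/3$. This asks for less than our indices provide. Below, $C$ is a sufficiently large absolute constant.

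### 6.1 Selectors

A selector lets a query single out one label using few keywords. Put $t=\lceil1200\ln n\rceil$.

**LEMMA 7.** *A set of $200t$ keywords has subsets $C_1,\dots,C_n$ of size $t$ whose pairwise intersections have size at most $t/100$.*

PROOF. Split the keywords into $t$ blocks of $200$. Let each $C_i$ take one random keyword from each block. A given pair violates the bound with probability at most $e^{-t/600}\le n^{-2}$, and there are fewer than $n^2$ pairs. □

Our graphs consist of disjoint *parts* that share their keywords. A *selector of weight $\gamma$* has $200t$ keywords, each with one private user of relevance $\gamma/t$ in every part. A vertex *with label $i$* has probability-one edges to the users of $C_i$ in its part.

When $C_i$ is queried, a vertex with label $i$ collects weight $\gamma$ from the selector. Any other vertex collects at most $\gamma/100$. In both constructions, unspecified relevances are zero, surplus users are isolated, and surplus keywords are never queried.

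### 6.2 Constant Ratio

**THEOREM 5.** *Suppose $D=\min\{d,m/n,n/k\}\ge C\ln n$. An index that achieves ratio $0.6$ at budget $k$ on all IC instances with $n$ users, $d$ keywords and at most $m$ edges needs $\Omega(\min\{m,dn,n^2/k\})$ bits.*

PROOF. *Construction.* Use $k$ parts, one selector of weight one, and $d'=\lfloor D/3\rfloor$ *data keywords*. Each data keyword has one private user of relevance one in every part. Each part also has $r=\lfloor n/(300k)\rfloor$ groups of $100$ *candidates*. The candidates in group $i$ have label $i$.

For every part, group and data keyword $w$, choose one candidate of the group uniformly and independently. Give it a probability-one edge to the user of $w$ in that part. There are $B=krd'=\Omega(nD)$ such choices. Since $200t\le D/3$, the instance has at most $d$ keywords, $n$ users and $nD\le m$ edges. The profiles do not depend on the choices.

*Queries.* Consider the query $C_i\cup\{w\}$. The $k$ candidates chosen for $(i,w)$ have value $2$ each, and together they have value $2k$. Every other vertex has value at most $1.01$. By subadditivity, an answer of ratio $0.6$ contains at least $0.19k$ of these chosen candidates.

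*Decoding.* Run all $rd'$ queries. Read each candidate of group $i$ returned for $(i,w)$ as a guess for the corresponding choice in its part. This gives at most $B$ guesses, of which at least $0.12B$ are correct in expectation. So at least $j=\lceil0.06B\rceil$ are correct with probability at least $0.06$. Fix the random bits so that this still holds over the random choices.

Each index string now determines one list of guesses. A fixed list has at least $j$ correct guesses with probability at most
$$\binom Bj100^{-j}\le(e/6)^j\le2^{-j}.$$
Hence $0.06\le2^{s-j}$, and $s=\Omega(nD)$. □

**COROLLARY 1.** *Fix $\varepsilon\le0.03$ and assume $\min\{d,m/n,n/k\}\ge C\ln n$. The optimal worst-case size of an index that achieves ratio $1-1/e-\varepsilon$ at budget $k$ is $\tilde\Theta(\min\{m,dn,n^2/k\})$ bits. The same holds if, with probability $2/3$, all queries of that budget must succeed simultaneously.*

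PROOF. Theorem 5 applies because $1-1/e-\varepsilon>0.6$.

Theorems 3 and 4 give the upper bounds $\tilde O(dn)$ and $\tilde O(n^2/k)$. These also hold in bits. A sketch is determined by $N\le6nL$, its sets, and their capped loads, which are multiples of $1/(2n(m+n))$ not exceeding $h$.

For the bound $\tilde O(m)$, store the graph with its probabilities rounded down to multiples of $\varepsilon/(2mn)$. The two live-edge graphs can be coupled to differ with probability at most $\varepsilon/(2n)$. Since $OPT\ge\phi/n$, every value of every query changes by at most $\varepsilon\,OPT/2$. Exhaustive search on the stored graph then has ratio $1-\varepsilon$. □

### 6.3 Ratio $1-\varepsilon$

**THEOREM 6.** *Let $\varepsilon$ be at most a sufficiently small absolute constant, let $k$ be even, and suppose $\min\{d,\varepsilon^2n/k\}\ge C\ln n$. An index that achieves ratio $1-\varepsilon$ at budget $k$ on all IC instances with $n$ users and $d$ keywords needs*
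$$\Omega\Big(\min\Big\{\frac{dn}{\varepsilon^2\log(1/\varepsilon)},\ \frac{n^2}k\Big\}\Big)\text{ bits.}$$

PROOF. Let $M$ be the largest power of two with $\sigma:=\sqrt{2M\ln(4M)}\le1/(180\varepsilon)$. Then $M=\Theta(\varepsilon^{-2}/\log(1/\varepsilon))$ and $512\le M\le\varepsilon^{-2}$.

Let $H$ consist of the $M-1$ nonconstant columns of the Sylvester–Hadamard matrix of order $M$. These columns have entries $\pm1$, are orthogonal, and each sums to zero. Call $x\in\{\pm1\}^{M-1}$ *admissible* if $\|Hx\|_\infty\le\sigma$. By Hoeffding's inequality and a union bound over the rows, at least half of all $x$ are admissible.

*Construction.* Put $D=\min\{d,n/(kM)\}\ge C\ln n$. Use $k/2$ parts, two selectors of weight $4$, and $d'=\lfloor D/3\rfloor$ data keywords. In every part, each data keyword has private users $1,\dots,M$ of relevance $1/M$. Each part also has two kinds of vertices.

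- *Candidates* $i=1,\dots,\lfloor n/k\rfloor$. Candidate $i$ has label $i$ in the first selector. For each data keyword $w$, it receives an independent uniform admissible vector $x$. Its edge to user $y$ of $w$ has probability $(1+(Hx)_y/\sigma)/2$.
- *Testers* $(j,z)$, for $1\le j<M$ and $z=\pm1$. Tester $(j,z)$ has label $j$ in the second selector. Its edge to user $y$ of each data keyword has probability $(1-zH_{yj})/2$.

For large $C$, there are at most $d$ keywords, and each part has at most $n/k+2M+400t+d'M\le2n/k$ vertices. The vectors have $B=\Omega(nDM)$ coordinates in total.

*Queries.* Query $C_i$ in the first selector, $C_j$ in the second, and one data keyword $w$. Consider one part, and let $x$ be the vector of its candidate $i$ for $w$. Candidate $i$ and tester $(j,z)$ together have value
$$9-\frac1{4M}\sum_y\Big(1-\frac{(Hx)_y}\sigma\Big)(1+zH_{yj})=8.75+\frac{zx_j}{4\sigma}.$$
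Call this pair *correct* if $z=x_j$. It then has value $v^*=8.75+1/(4\sigma)\le9$. With the opposite sign, its value is $v^*-1/(2\sigma)$.

Any other pair has value at most $5.08$. A single seed has value at most $5$, and any set has value at most $9$. So a set of $l$ seeds in the part, unless it is the correct pair, has value at most
$$v^*+2(l-2)-\frac1{2\sigma}.$$
Sum over the parts, noting that the terms $l-2$ sum to at most zero. The optimum is $kv^*/2$. An answer of ratio $1-\varepsilon$ chooses the correct pair in all but a fraction $18\sigma\varepsilon\le0.1$ of the parts.

*Decoding.* Run the query for every $(i,j,w)$. In each part, guess $x_j=1$ if tester $(j,1)$ is returned, and $x_j=-1$ otherwise. In expectation, at least $0.6B$ guesses are correct. So at least $0.55B$ are correct with probability at least $0.05$. Fix the random bits as before.

A fixed list of guesses has this many agreements with uniform signs with probability at most $e^{-B/200}$. Conditioning on admissibility multiplies that probability by at most $2^{B/(M-1)}$. Thus
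$$0.05\le2^s\,2^{B/511}\,e^{-B/200},$$
which gives $s\ge0.005B-5=\Omega(\min\{dnM,n^2/k\})$. □

Theorem 3(c), run with accuracy $\Theta(\varepsilon/\log(1/\varepsilon))$, achieves ratio $1-\varepsilon$ with $\tilde O(dn/\varepsilon^2)$ bits. Under the assumptions of Theorem 6, this is optimal up to logarithmic factors when $d\le\varepsilon^2n/k$.

## 7. RELATED WORK

RR sampling was introduced by Borgs et al. [3] and refined in [19, 18, 10]. The algorithms of Seddighin [17] and Zhang [20] use capped reverse searches to solve a single instance in nearly linear time. Our pilot is Zhang's: he applies the stopping rule of Dagum et al. [7] to a capped search cost. Weighting users by in-degree goes back to [19]. Reserving part of the budget, as Algorithm 4 does, appears in [10, 20], where its purpose is to shorten searches.

The KB-TIM query, weighted roots and the per-keyword organization of the index are due to Li, Zhang and Tan [13]. Cohen et al. [6] precompute sketches that estimate the influence of a given seed set. Preprocessing for topic-aware IM [4] concerns a different model, in which topics change the edge probabilities.

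The closest coverage sketch is that of Bateni et al. [2], from which we take the idea of truncating large sets. Ene et al. [9] made it a linear sketch for turnstile streams. Both guarantees concern one fixed input. Sparsifiers [16, 1] preserve all values multiplicatively, so they are subject to the space lower bounds of Liberty et al. [14] and Chierichetti et al. [5]. The residual term in (2) is what lets us avoid those bounds while keeping the guarantee under all merges.

Inverse-probability weighting is classical [11]. Our lower bounds use standard encoding arguments, and Hadamard measurements have long been used for reconstruction [8].

## 8. CONCLUSION

We strengthened the KB-TIM guarantee from one fixed query to all queries, and reduced the dependence of the index size on the largest budget from linear to logarithmic. Both improvements come from an error bound that is preserved by merging and tolerated by greedy selection. In the parameter ranges of Section 6, the index sizes are optimal up to logarithmic factors.

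Our results are theoretical: we did not optimize the constants or run experiments. We have shown the factor $\varepsilon^{-2}$ to be necessary only for ratio $1-\varepsilon$. The best dependence on $\varepsilon$ for ratio $1-1/e-\varepsilon$ with efficient queries is not determined here, for either index.
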